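# A Short Proof of the Measurement Bound for Spectral Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spectral compressive sensing (SCS), introduced by Duarte and Baraniuk, seeks to recover a sum of a few sinusoids from a small number of random measurements. Its theory consists of a bound on the number of Gaussian measurements that ensures a restricted isometry property, and a guarantee for an iterative recovery algorithm. In this paper, we give a short, self-contained proof of the measurement bound at full strength, with explicit constants. The proof tests each subspace on one complex Gaussian vector, so that an identity for exponential random variables takes the place of nets and volume estimates. The recovery guarantee is false as printed, as we show by counterexamples. We prove its inequality after two repairs: near-isometry on sums of three model subspaces, and exact projection onto the model. With only the first repair, it holds up to an explicit bias, provided that the allowed coherence is small and the algorithm can select the true support.

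*Keywords:* compressive sensing, restricted isometry property, redundant frames, random test vectors

## 1. Introduction

In *compressive sensing* (CS), a signal $\mathbf{x}\in\mathbb{C}^N$ is observed through $M$ linear measurements $\mathbf{y}=\Phi\mathbf{x}+\mathbf{n}$, where $\mathbf{n}$ is noise. Recovery with $M\ll N$ is possible when $\mathbf{x}=\Psi\theta$ for a known matrix $\Psi$ and a vector $\theta$ with only $K$ nonzero entries. For sums of sinusoids, an oversampled Fourier frame is a natural choice of $\Psi$, but its neighboring columns are nearly parallel. Duarte and Baraniuk [1] address this difficulty by allowing only those supports whose columns have pairwise inner products of magnitude at most $\nu$.

Their analysis has two parts. The *measurement bound* [1, Theorem 2] concerns an arbitrary frame and a model with $t$ allowed supports. It states that
$$M\ge C\delta^{-2}\big(\log t+K\log(2e(1+12/\delta))+\rho\big) \tag{1}$$
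Gaussian measurements raise the isometry constant of the frame on the model from $\delta_0$ to at most $\delta_0+\delta(1+\delta_0)$, except with probability $e^{-\rho}$. The *recovery guarantee* [1, Theorem 1] states that, under an isometry hypothesis on incoherent supports of size $3K$, the estimates of spectral iterative hard thresholding (SIHT) satisfy
$$\|\mathbf{x}-\widehat{\mathbf{x}}_i\|_2\le 2^{-i}\|\theta\|_2+4\|\mathbf{n}\|_2 . \tag{2}$$

Our main goal is a simpler proof of the measurement bound. In Section 3.2 we obtain (1) with $C=32$ and with $\log 4$ in place of $\log(2e(1+12/\delta))$. The idea is that a matrix that distorts a $d$-dimensional complex subspace also distorts a random vector of that subspace, by at least half as much, with probability at least $4^{1-d}$. Random test vectors are an existing tool, and the closest argument we know is Spielman's [2]. Taking the vector to be complex Gaussian removes the geometric estimate from that argument. What remains uses only the spectral theorem, Markov's inequality and basic properties of Gaussian variables.

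We cannot prove the recovery guarantee as printed, because it is false. Section 3.1 shows that both its hypothesis and its algorithm must change, and proves (2) once they do. That proof is a known short argument [3, 4], for which we claim no novelty. Our Theorems 1 and 2 and Corollary 1 are numbered to match their counterparts in [1]. Section 4 compares the proofs with earlier ones.

## 2. Background

### 2.1. Isometry constants

We write $\|\cdot\|$ for the Euclidean norm, $\langle \mathbf{u},\mathbf{v}\rangle=\mathbf{v}^H\mathbf{u}$, and $j=\sqrt{-1}$. Subspaces are complex. The measurement matrix $\Phi\in\mathbb{R}^{M\times N}$ is real, and we call it *Gaussian* if its entries are independent $\mathcal{N}(0,1/M)$ variables, as in [1]. Its *distortion* on a subspace $U\subseteq\mathbb{C}^N$ is
$$\varepsilon(U):=\max_{\mathbf{v}\in U,\ \|\mathbf{v}\|\le1}\big|\|\Phi\mathbf{v}\|^2-\|\mathbf{v}\|^2\big| .$$
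This is the operator norm of the compression to $U$ of the Hermitian matrix $\Phi^T\Phi-\mathbf{I}$.

A *model* $\mathcal{S}$ is a nonempty family of sets of column indices of $\Psi$, each of size at most $K$. A vector $\theta$ is *$\mathcal{S}$-sparse* if it is supported in a member of $\mathcal{S}$. For a matrix $A$, the *isometry constant* $\delta_{\mathcal{S}}(A)$ is the least $\delta\ge0$ such that
$$\big|\|A\theta\|^2-\|\theta\|^2\big|\le\delta\|\theta\|^2\quad\text{for every $\mathcal{S}$-sparse }\theta .$$
We let $\Psi_\Omega$ be the submatrix of columns indexed by $\Omega$, and $U_\Omega$ its range.

### 2.2. Frequency-sparse signal model

Fix an integer $c\ge1$ and put $\Delta=2\pi/(cN)$. The *DFT frame* $\Psi(c)$ has the $cN$ unit columns
$$\psi_k[n]=N^{-1/2}e^{jk\Delta n},\qquad 0\le n<N,$$
with $k$ taken modulo $cN$. For $\nu\in[0,1]$, let $\mathcal{T}_K$ be the family of sets $\Omega$ of size at most $K$ such that $|\langle\psi_k,\psi_l\rangle|\le\nu$ for distinct $k,l\in\Omega$. Our guarantees apply to every model $\mathcal{S}\subseteq\mathcal{T}_K$, so one may equally keep only the supports of size exactly $K$.

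For $\Psi=\Psi(c)$ and any $\mathcal{T}_K$-sparse $\theta$, expanding the square gives the standard estimate
$$\big|\|\Psi\theta\|^2-\|\theta\|^2\big|\le\nu\sum_{k\ne l}|\theta[k]||\theta[l]|\le\eta\|\theta\|^2,\qquad \eta:=(K-1)\nu . \tag{3}$$

### 2.3. Spectral iterative hard thresholding

Starting from $\widehat{\mathbf{x}}_0=0$, SIHT computes
$$\mathbf{z}_i=\widehat{\mathbf{x}}_i+\Phi^T(\mathbf{y}-\Phi\widehat{\mathbf{x}}_i),\qquad \widehat{\mathbf{x}}_{i+1}=\mathbb{T}(\mathbf{z}_i). \tag{4}$$
We consider two choices of $\mathbb{T}$, with ties broken arbitrarily.

- *Exact projection* returns a point of $\bigcup_{\Omega\in\mathcal{S}}U_\Omega$ nearest to $\mathbf{z}$. This is the approximation problem posed in [1, (9)].
- The *periodogram step* picks $\Omega\in\mathcal{S}$ maximizing $\|\Psi_\Omega^H\mathbf{z}\|$ and returns $\Psi_\Omega\Psi_\Omega^H\mathbf{z}$. This is [1, Algorithm 1] when $\mathcal{S}$ is the feasible set of that algorithm's integer program, which is a possibly proper subfamily of $\mathcal{T}_K$.

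The two choices agree for $c=1$, but not in general.

## 3. Guarantees for Spectral Compressive Sensing

We treat recovery first and the number of measurements second. The proof of the measurement bound in Section 3.2 does not depend on Section 3.1.

### 3.1. Recovery algorithm

In this subsection $\Psi=\Psi(c)$. The hypothesis of [1, Theorem 1] is
$$\delta_{\mathcal{T}_{3K}}(\Phi\Psi)<0.1 . \tag{5}$$
A union of incoherent supports need not be incoherent, so (5) does not directly control differences of model signals. Moreover, the periodogram step is not a projection. The following proposition, proved in Appendix A, shows that each of these facts defeats (2).

**Proposition 1.**

*(a) Let $c=2$, $N=10^5$, $K=10^3$ and $0\le\nu<1/N$. There are a matrix $\Phi\in\mathbb{R}^{(N-1)\times N}$ satisfying (5) and two distinct signals with $\mathcal{T}_K$-sparse coefficients that have the same noiseless measurements. Hence (5) does not imply (2) for any algorithm.*

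*(b) Let $K=2$ and $N\ge4$. Let $\mathbf{x}$ be a combination, with nonzero coefficients, of two distinct nonorthogonal columns of $\Psi$, and let $\mathbf{n}=0$. For every $\Phi$, the iteration (4) with the periodogram step fails to converge to $\mathbf{x}$.*

For an instance of (b), take $c=2$, $\nu=0.01$, an odd $N\ge101$ and $\mathbf{x}=\psi_0+\psi_N$. The two columns have inner product $1/N$, so $\mathbf{x}$ belongs to the model, and $\Phi=\mathbf{I}$ satisfies (5) by (3).

We therefore place the isometry hypothesis on sums of model subspaces.

**Theorem 1.** *Let $\mathcal{S}\subseteq\mathcal{T}_K$, let $\mathbf{x}=\Psi\theta$ with $\theta$ being $\mathcal{S}$-sparse, and let $\mathbf{y}=\Phi\mathbf{x}+\mathbf{n}$. Assume that*
$$\varepsilon(U_\Omega+U_{\Omega'}+U_{\Omega''})\le0.1\quad\text{for all }\Omega,\Omega',\Omega''\in\mathcal{S}. \tag{6}$$

*(a) With exact projection,*
$$\|\mathbf{x}-\widehat{\mathbf{x}}_i\|\le5^{-i}\|\mathbf{x}\|+2.7\|\mathbf{n}\|.$$
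*If in addition (5) holds or $\eta\le5$, then (2) holds for all $i\ge1$.*

*(b) With the periodogram step over $\mathcal{S}$, and if $\eta\le1/16$, then for all $i\ge1$,*
$$\|\mathbf{x}-\widehat{\mathbf{x}}_i\|\le2^{-i}\|\theta\|+4\|\mathbf{n}\|+3\sqrt{\eta}\,\|\theta\| .$$

*Proof of (a).* Put $\mathbf{h}_i=\widehat{\mathbf{x}}_i-\mathbf{x}$, so that $\mathbf{z}_i-\mathbf{x}=(\mathbf{I}-\Phi^T\Phi)\mathbf{h}_i+\Phi^T\mathbf{n}$. One of the subspaces in (6) contains both $\mathbf{h}_i$ and $\mathbf{h}_{i+1}$. Since $2\sqrt{1.1}<2.1$, this gives
$$2\operatorname{Re}\langle\mathbf{h}_{i+1},\mathbf{z}_i-\mathbf{x}\rangle\le\|\mathbf{h}_{i+1}\|\big(0.2\|\mathbf{h}_i\|+2.1\|\mathbf{n}\|\big). \tag{7}$$
Expanding $\|\widehat{\mathbf{x}}_{i+1}-\mathbf{z}_i\|^2\le\|\mathbf{x}-\mathbf{z}_i\|^2$ shows that the left side of (7) is at least $\|\mathbf{h}_{i+1}\|^2$. Thus $\|\mathbf{h}_{i+1}\|\le0.2\|\mathbf{h}_i\|+2.1\|\mathbf{n}\|$, and a geometric sum gives the first claim.

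Under (5) we have $0.9\|\mathbf{x}\|^2\le\|\Phi\mathbf{x}\|^2\le1.1\|\theta\|^2$. If $\eta\le5$, then $\|\mathbf{x}\|^2\le6\|\theta\|^2$ by (3). In either case $\|\mathbf{x}\|\le2.5\|\theta\|$, and (2) follows. □

Part (b) is a perturbation of this argument and is proved in Appendix B.

### 3.2. Number of Gaussian measurements

All of the probabilistic work lies in the following lemma.

**Lemma 1.** *Let $\Phi$ be Gaussian, let $U\subseteq\mathbb{C}^N$ be a fixed subspace of dimension $d$, and let $0<\delta<1$. Then*
$$\mathbb{P}\{\varepsilon(U)>\delta\}\le4^d e^{-M\delta^2/32}.$$

*Proof.* We may assume $d\ge1$. Put $q(\mathbf{v})=\|\Phi\mathbf{v}\|^2-\|\mathbf{v}\|^2$, and call $\mathbf{v}$ *distorted* if $|q(\mathbf{v})|>\delta\|\mathbf{v}\|^2/2$.

*A fixed vector.* If $\mathbf{v}$ is a real unit vector, then $M\|\Phi\mathbf{v}\|^2$ is a sum of $M$ independent squared standard normal variables. For $|s|\le1/4$, therefore,
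$$\log\mathbb{E}\,e^{sMq(\mathbf{v})}=M\Big(-s-\tfrac12\log(1-2s)\Big)=M\sum_{k\ge2}\frac{(2s)^k}{2k}\le2Ms^2 .$$
Markov's inequality with $s=\pm\delta/8$ shows that $\mathbf{v}$ is distorted with probability at most $2e^{-M\delta^2/32}$. Since $\Phi$ is real, both $q$ and $\|\cdot\|^2$ add over real and imaginary parts. A complex vector can thus be distorted only if one of its two parts is, which has probability at most $4e^{-M\delta^2/32}$.

*A random vector.* Let $\mathbf{g}$ be a standard complex Gaussian vector in $U$, independent of $\Phi$. Condition on a matrix $\Phi$ with $\varepsilon(U)>\delta$. Diagonalize the Hermitian form $q$ in an orthonormal basis of $U$, ordering its eigenvalues so that $|\lambda_1|=\max_k|\lambda_k|>\delta$. By unitary invariance, the squared moduli $\xi_1,\dots,\xi_d$ of the coordinates of $\mathbf{g}$ in this basis are independent exponential variables of mean one.

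Put $\sigma=\xi_2+\dots+\xi_d$. If $\xi_1>3\sigma$, then $\mathbf{g}$ is distorted, because
$$|q(\mathbf{g})|=\Big|\sum_k\lambda_k\xi_k\Big|\ge|\lambda_1|(\xi_1-\sigma)>\frac{\delta}{2}(\xi_1+\sigma)=\frac{\delta}{2}\|\mathbf{g}\|^2 .$$
The conditional probability of this event is
$$\mathbb{P}\{\xi_1>3\sigma\}=\mathbb{E}\,e^{-3\sigma}=\Big(\int_0^\infty e^{-3r}e^{-r}\,dr\Big)^{d-1}=4^{1-d}. \tag{8}$$

Conditioning on $\Phi$ for the lower bound and on $\mathbf{g}$ for the upper bound, we conclude that
$$4^{1-d}\,\mathbb{P}\{\varepsilon(U)>\delta\}\le\mathbb{P}\{\mathbf{g}\text{ is distorted}\}\le4e^{-M\delta^2/32}.\qquad\square$$

The measurement bound now follows by summing over the supports.

**Theorem 2.** *Let $\Psi$ be any complex matrix with $N$ rows, let $\mathcal{S}$ be a model with $t$ supports of size at most $K$, and let $\Phi$ be Gaussian. Suppose that $0<\delta<1$, $\rho>0$ and*
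$$M\ge32\,\delta^{-2}\,(\log t+K\log4+\rho). \tag{9}$$
*Then, with probability at least $1-e^{-\rho}$,*
$$\delta_{\mathcal{S}}(\Phi\Psi)\le\delta_{\mathcal{S}}(\Psi)+\delta\big(1+\delta_{\mathcal{S}}(\Psi)\big).$$

*Proof.* By Lemma 1, the probability that $\varepsilon(U_\Omega)>\delta$ for some $\Omega\in\mathcal{S}$ is at most $t\,4^Ke^{-M\delta^2/32}\le e^{-\rho}$. Outside this event, every $\mathcal{S}$-sparse unit vector $\theta$ satisfies
$$\big|\|\Phi\Psi\theta\|^2-1\big|\le\big|\|\Psi\theta\|^2-1\big|+\delta\|\Psi\theta\|^2\le\delta_{\mathcal{S}}(\Psi)+\delta\big(1+\delta_{\mathcal{S}}(\Psi)\big).\qquad\square$$

Since $4<2e(1+12/\delta)$, condition (1) with $C=32$ implies (9). Theorem 2 therefore contains [1, Theorem 2] in full. It also yields [1, Corollary 1] with explicit constants.

**Corollary 1.** *Let $\Psi=\Psi(c)$, let $\mathcal{S}\subseteq\mathcal{T}_K$ have $t$ members, and suppose that $(K-1)\nu\le1/16$. If $\Phi$ is Gaussian, $\rho>0$ and $M\ge512(\log t+K\log4+\rho)$, then $\delta_{\mathcal{S}}(\Phi\Psi)<1/3$ with probability at least $1-e^{-\rho}$.*

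*Proof.* By (3), $\delta_{\mathcal{S}}(\Psi)\le1/16$. Theorem 2 with $\delta=1/4$ gives the bound $1/16+17/64=21/64$. □

Lemma 1 does not depend on how well conditioned a spanning set of $U$ is. It therefore supplies the repaired hypothesis (6) with the same order of measurements.

**Corollary 2.** *Let $\Psi=\Psi(c)$ and let $\mathcal{S}\subseteq\mathcal{T}_K$ have $t$ members. If $\Phi$ is Gaussian, $\rho>0$ and $M\ge3200(3\log t+3K\log4+\rho)$, then (6) holds with probability at least $1-e^{-\rho}$.*

*Proof.* Apply Lemma 1 with $\delta=0.1$ to at most $t^3$ subspaces, each of dimension at most $3K$. □

For $1\le K\le cN$ we have $t\le(ecN/K)^K$, so $M=\mathcal{O}(K\log(ecN/K)+\rho)$ measurements suffice in both corollaries. Any sharper count of the supports can be substituted.

## 4. Related Work and Extensions

Bounds of the type in Lemma 1 are classical, and our contribution to them is the proof. Duarte and Baraniuk obtain (1) by adapting a theorem of Rauhut, Schnass and Vandergheynst [5], which follows the covering method of [6]. Even in its streamlined form [7], that method constructs a net, bounds its size by comparing volumes, takes a union bound over the net, and extends the estimate to the sphere. We use the same tail bound for a fixed vector, and the random vector replaces those four steps.

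Several proofs without nets are known. Gaussian comparison inequalities combined with concentration of measure give sharper constants than ours [8], but rely on two substantial theorems. Zhivotovskiy [9, Proposition 2] uses the variational formula for relative entropy, with uniform measures on pairs of balls. Liu, Power and Chen [10] bound norms of sub-Gaussian matrices by averaging a moment generating function over spheres and estimating ratios of Bessel functions.

The use of a random vector to detect an extreme eigenvalue goes back at least to Dixon [11]. The closest argument to ours is in Spielman's notes on random graphs [2], which we cite from memory. They show that a unit vector within $30^\circ$ of a dominant eigenvector detects half the norm, and then estimate the area of a real spherical cap. We take both the detection inequality and the averaging from there. Our change is to work over $\mathbb{C}$, even though $\Phi$ is real, where the cap probability is the classical exact value (8). The second half of the proof of Lemma 1 uses nothing about the law of $\Phi$, so it extends to any ensemble with a tail bound for fixed vectors.

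On the recovery side, model-based CS [12] assumes exact projections and an isometry property on sums of model signals. These are the two features that Theorem 1(a) restores. Blumensath [13] analyzes iterative projection for general unions of subspaces. The contraction in Theorem 1(a) is, in essence, a case of [4, Theorem 1.2], and its proof by expanding a square is the textbook argument for hard thresholding [3, Chapter 6]. Fannjiang and Liao [14] prove support localization guarantees for other algorithms that exclude coherent columns. We have not found Proposition 1 or Theorem 1(b) in earlier work.

## 5. Conclusions

We have proved the SCS measurement bound and its corollary at full strength from a chi-square tail bound and one complex Gaussian test vector. The printed recovery guarantee is false. Its inequality holds once we add hypothesis (6) and use exact projection, and Gaussian matrices satisfy (6) with the same order of measurements.

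Two limitations remain. We give no efficient method for exact projection when $c>1$. Also, Proposition 1(a) uses a very small $\nu$, and we do not determine for which parameters (5) alone ensures that model signals have distinct measurements.

## Appendix A. Proof of Proposition 1

*Proof of (a).* Here $\Delta=\pi/N$, and for $k\not\equiv l \pmod{2N}$,
$$|\langle\psi_k,\psi_l\rangle|=\frac{|\sin((k-l)\pi/2)|}{N\,|\sin((k-l)\pi/(2N))|}.$$
This is zero when $k-l$ is even and at least $1/N$ when $k-l$ is odd. A support is therefore incoherent exactly when its indices have equal parity, and its columns are then orthonormal.

We construct a difference of two model signals that is close to a spike. Let $C_K$ be the Chebyshev polynomial with $C_K(\cos\phi)=\cos K\phi$, and define
$$Q(s)=\frac{1-C_K(1-2s)}{2K^2s},\qquad \mathbf{u}[n]=Q\big(\sin(\pi n/N)\big),\quad0\le n<N .$$
Since $C_K(1)=1$ and $C_K'(1)=K^2$, the function $Q$ is a polynomial of degree $K-1$ with $Q(0)=1$. Hence $\mathbf{u}[0]=1$, and $\mathbf{u}$ is a linear combination of the columns $\psi_k$ with $|k|\le K-1$. Separating even and odd $k$ gives $\mathbf{u}=\mathbf{a}-\mathbf{b}$, where both $\mathbf{a}$ and $\mathbf{b}$ have $\mathcal{T}_K$-sparse coefficients.

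For $0<s\le1$ we have $0\le Q(s)\le1/(K^2s)$. Also $\sin(\pi n/N)\ge2\min(n,N-n)/N$. Since $N/K^2=0.1$, it follows that
$$\sum_{n=1}^{N-1}\mathbf{u}[n]^2\le2\Big(\frac{N}{2K^2}\Big)^2\frac{\pi^2}{6}<0.01 .$$

Let the rows of $\Phi$ be an orthonormal basis of the orthogonal complement of $\mathbf{u}$ in $\mathbb{R}^N$. Then $\Phi\mathbf{a}=\Phi\mathbf{b}$, although $\mathbf{a}\ne\mathbf{b}$.

To check (5), let $\theta$ be a $\mathcal{T}_{3K}$-sparse unit vector and put $\mathbf{w}=\Psi\theta$. Then $\|\mathbf{w}\|=1$, and $|\mathbf{w}[0]|\le\sqrt{3K/N}=\sqrt{0.03}$ by the Cauchy–Schwarz inequality. As $\|\mathbf{u}\|\ge1$,
$$0\le1-\|\Phi\mathbf{w}\|^2=\frac{|\langle\mathbf{w},\mathbf{u}\rangle|^2}{\|\mathbf{u}\|^2}\le\big(\sqrt{0.03}+0.1\big)^2<0.08 .$$
Thus (5) holds. With $\mathbf{n}=0$, inequality (2) would force the estimates computed from $\mathbf{y}=\Phi\mathbf{a}=\Phi\mathbf{b}$ to converge to both $\mathbf{a}$ and $\mathbf{b}$. □

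*Proof of (b).* Write $\mathbf{x}=\Psi_\Lambda\alpha$, where $|\Lambda|=2$ and both entries of $\alpha$ are nonzero. Suppose that $\widehat{\mathbf{x}}_i\to\mathbf{x}$. Then $\mathbf{z}_i\to\mathbf{x}$ by (4). Some support $\Omega$ with $|\Omega|\le2$ is selected infinitely often, and passing to the limit along those steps gives
$$\Psi_\Lambda\alpha=\Psi_\Omega\Psi_\Omega^H\mathbf{x}.$$
Any four distinct columns of $\Psi$ are linearly independent, by the Vandermonde determinant. Hence $\Omega=\Lambda$ and $(\Psi_\Lambda^H\Psi_\Lambda-\mathbf{I})\alpha=0$. This $2\times2$ matrix has determinant $-|\gamma|^2$, where $\gamma\ne0$ is the inner product of the two columns. So $\alpha=0$, a contradiction. □

## Appendix B. Proof of Theorem 1(b)

We keep the notation $\mathbf{h}_i=\widehat{\mathbf{x}}_i-\mathbf{x}$. The iterates still lie in the model subspaces, so (7) remains valid.

The periodogram step returns $\widehat{\mathbf{x}}_{i+1}=\Psi\theta'$, where $\theta'$ is an $\mathcal{S}$-sparse vector nearest to $\Psi^H\mathbf{z}_i$. Comparing $\theta'$ with $\theta$ gives
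$$\|\theta'\|^2-\|\theta\|^2\le2\operatorname{Re}\langle\mathbf{h}_{i+1},\mathbf{z}_i\rangle .$$
We subtract the identity $\|\Psi\theta'\|^2-\|\Psi\theta\|^2-\|\mathbf{h}_{i+1}\|^2=2\operatorname{Re}\langle\mathbf{h}_{i+1},\mathbf{x}\rangle$ and apply (3) to obtain
$$\|\mathbf{h}_{i+1}\|^2\le2\operatorname{Re}\langle\mathbf{h}_{i+1},\mathbf{z}_i-\mathbf{x}\rangle+\eta\big(\|\theta\|^2+\|\theta'\|^2\big). \tag{B.1}$$
Since $\eta\le1/16$, inequality (3) also gives
$$\|\theta'\|^2\le\tfrac{16}{15}\|\mathbf{x}+\mathbf{h}_{i+1}\|^2\le\tfrac{34}{15}\|\theta\|^2+\tfrac{32}{15}\|\mathbf{h}_{i+1}\|^2 .$$
Inserting this and (7) into (B.1), we find
$$\tfrac{13}{15}\|\mathbf{h}_{i+1}\|^2\le\|\mathbf{h}_{i+1}\|\big(0.2\|\mathbf{h}_i\|+2.1\|\mathbf{n}\|\big)+\tfrac{49}{15}\eta\|\theta\|^2 .$$
For nonnegative numbers, $r^2\le br+a^2$ implies $r\le b+a$. Rounding the constants upward therefore gives
$$\|\mathbf{h}_{i+1}\|\le\tfrac14\|\mathbf{h}_i\|+3\|\mathbf{n}\|+2\sqrt{\eta}\,\|\theta\| .$$
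A geometric sum yields $\|\mathbf{h}_i\|\le4^{-i}\|\mathbf{x}\|+4\|\mathbf{n}\|+\tfrac83\sqrt{\eta}\,\|\theta\|$. Finally, $\|\mathbf{x}\|\le2\|\theta\|$ by (3), which gives the claim for $i\ge1$. □
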